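\documentclass[pra,twocolumn]{revtex4}

\usepackage{amssymb,amsmath,amsfonts,latexsym}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\def\a{\mathbf{a}}
\def\b{\mathbf{b}}
\def\r{\mathbf{r}}
\def\Tr{{\rm Tr}}
\def\E{\mathbb{E}}
\def\M{\mathsf{M}}

\begin{document}

\title{Minimax estimation of the Pauli coefficients of a quantum system of bounded rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A system of $n$ qubits is measured $m$ times in each of the $3^n$ Pauli settings, which uses $N=m3^n$ copies. Linear inversion estimates the expectation of a Pauli matrix of weight $w$ with variance at most $3^w/N$. We study how far a bound on the rank improves this accuracy. For pure states, the minimax quadratic risk is $(2+o(1))(3/2)^w/N$, uniformly in $1\le w\le n$, as soon as $m\gg n(7/4)^n$. For states of rank at most two there is no gain: as $n\to\infty$ the minimax risk is $(1-o(1))3^w/N$, for every $m$ and all $1\le w\le cn$, where $c$ is a small absolute constant. The same holds for all weights if the bound on the rank is much larger than $3^{n/2}$ and $m\to\infty$. The result for pure states rests on a sharp inequality: the Pauli settings retain at least a fraction $\frac12(2/3)^n$ of the quantum Fisher information of every family of pure states.
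\end{abstract}

\maketitle

\section{Introduction}

In the usual tomography experiment on $n$ qubits, each qubit is measured along one of three axes, and each of the $3^n$ settings is repeated $m$ times. The $N=m3^n$ outcomes serve to reconstruct the density matrix, and also to evaluate single correlations between qubits. The prepared state is often expected to have small rank, and one would like to use this information for both tasks.

Alquier, Butucea, Hebiri, Meziani and Morimae \cite{ABHMM} give two kinds of guarantees for this experiment. Their linear estimator recovers the expectation of a Pauli matrix of weight $w$, that is, one acting on $w$ qubits, with variance at most $3^w/N$. The reason is that only $3^{n-w}$ settings measure this matrix. Their rank penalized estimator then recovers the whole state, with a bound on the squared Frobenius error which is proportional to the rank. Global bounds of the second kind have since been improved, for this design and for other choices of Pauli settings \cite{BGK,GKKT,ADLY,GGHSS}.

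The first guarantee does not involve the rank. The factor $3^w$ is now familiar as the cost of classical shadows with Pauli measurements \cite{HKP}. Optimized linear reconstructions reduce the variance for many observables \cite{DP,CMD}, but for a Pauli matrix they cannot beat $3^w$ in the worst case, as long as they are unbiased for all states (see e.g. \cite{NZWC}). For pure states, the global bound of \cite{GKKT} gives a squared error of order $n3^n/N$ for each expectation, and the different design of \cite{GGHSS} gives $2^n/N$ up to logarithmic factors. Neither bound decreases with the weight. Purity and low rank have been used to estimate expectations in \cite{GPS,LN}, with measurements that act jointly on the qubits.

\bigskip

In this paper we keep the experiment of \cite{ABHMM} and ask how far the variance $3^w/N$ can be improved, by any estimator, when the rank is at most $d$.

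For $d=1$ it can be divided by $2^{w-1}$, and by no more. The minimax risk is equivalent to $2(3/2)^w/N$, for all weights, when $m\gg n(7/4)^n$. For large $n$ this condition is weaker than $m\ge 2^n$, which is one count per possible outcome on average. The result holds even if the $w$ qubits of interest are maximally mixed, because our estimator also uses the outcomes of the other qubits.

For $d=2$ it cannot be improved even by a constant factor, when $n\to\infty$ and $w\le cn$ for a small constant $c$. This holds for every $m$. The linear estimator of \cite{ABHMM}, which ignores the rank, is therefore asymptotically minimax for these coefficients. It is so for every coefficient when $d\gg3^{n/2}$ and $m\to\infty$.

The constant for pure states comes from the smallest fraction of the quantum Fisher information that the measurement retains. This fraction is at least $1/4$ for 3-designs \cite{ZC}. It was recently found to be $1/3$ for random Clifford measurements \cite{LL,YXZ}, and $1/(D+1)$ for complete mutually unbiased bases in dimension $D$ \cite{LL,XYZ}. We show that it equals $\frac12(2/3)^n$ for the Pauli settings. As in \cite{LL,YXZ}, the proof is a recursion on the number of qubits.

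\bigskip

Section II fixes the notation. Section III studies the information carried by the measurements on pure states. Section IV describes the estimator and bounds its risk. Section V gives the lower bounds, and Section VI lists what remains open. All proofs are in the Appendix.

\section{Basic notation and setup}

A setting is a vector $\a\in\{x,y,z\}^n$ and its outcome is a vector $\r\in\{-1,1\}^n$. We call the pair $o=(\a,\r)$ a cell. Let $e_{a,r}\in\mathbb{C}^2$ be a unit eigenvector of $\sigma_a$ with eigenvalue $r$, and put
$$
e_o=e_{a_1,r_1}\otimes\dots\otimes e_{a_n,r_n},\qquad P_o=e_oe_o^\dagger .
$$
For a matrix $A$ we write $A(o)=\Tr(AP_o)$. In the state $\rho$, the setting $\a$ gives the outcome $\r$ with probability $\rho(o)$. We observe $m$ outcomes for each setting, all independent.

For $\b\in\{I,x,y,z\}^n$, let $\sigma_\b=\sigma_{b_1}\otimes\dots\otimes\sigma_{b_n}$. Its weight $w$ is the number of $j$ with $b_j\neq I$, and we always assume $w\ge1$. We estimate
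$$
\theta_\b=\Tr(\rho\,\sigma_\b),
$$
which is $2^n$ times the coefficient $\rho_\b$ of \cite{ABHMM}. The minimax risk is
$$
R_d(\b)=\inf_{\hat\theta}\ \sup_{{\rm rank}(\rho)\le d}\E_\rho(\hat\theta-\theta_\b)^2,
$$
where the infimum runs over all functions of the data. We put
$$
K_w=2\,(3/2)^w .
$$

The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. For vectors, $\langle u,v\rangle=u^\dagger v$ and $|v|$ is the Euclidean norm. The letters $C$ and $c$ denote positive absolute constants.

The linear estimator $\hat\rho$ of \cite{ABHMM} is the average, over the $N$ observed cells, of the matrices
$$
Y_o=\bigotimes_{j=1}^n\frac{I+3r_j\sigma_{a_j}}2 .
$$
It is unbiased. We need two bounds on its second moments, of which the first is from \cite{GKKT}.

\begin{fact}\label{moments}
For every state $\rho$ and all unit vectors $u,v$,
\begin{align*}
3^{-n}\sum_o\rho(o)\,Y_o^2&\le 3^nI,\\
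3^{-n}\sum_o\rho(o)\,|\langle v,Y_ou\rangle|^2&\le(7/4)^n .
\end{align*}
\end{fact}

\section{Information in the pure state model}

For a Hermitian matrix $\Delta$ and a matrix $\omega\ge0$, put
$$
J(\Delta;\omega)=3^{-n}\sum_o\frac{\Delta(o)^2}{\omega(o)},
$$
with $0/0=0$. We use the same notation for any number of qubits. If a family of states passes through $\omega$ with derivative $\Delta$, the Fisher information of the data is $NJ(\Delta;\omega)$. The derivative of a family of pure states at $\chi\chi^\dagger$ belongs to the real vector space
$$
T_\chi=\{\chi\phi^\dagger+\phi\chi^\dagger:\ \phi\in\mathbb{C}^{2^n}\},
$$
and its quantum Fisher information is $2\|\Delta\|_F^2$.

\begin{prop}\label{floor}
For every unit vector $\chi\in\mathbb{C}^{2^n}$ and every $\Delta\in T_\chi$,
$$
J(\Delta;\chi\chi^\dagger)\ge(2/3)^n\,\|\Delta\|_F^2 .
$$
Equality holds for $\chi=|0\dots0\rangle$ and $\phi=|1\dots1\rangle$.
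\end{prop}

For comparison, the inversion formula of \cite{ABHMM} gives this inequality with $3^{-n}$ in place of $(2/3)^n$.

To build an estimator we need a dual statement. For a real function $f$ on the cells, let
$$
\M(f)=3^{-n}\sum_of(o)P_o .
$$
The average of $f$ over the data has mean $\Tr(\rho\,\M(f))$ and variance at most $\Tr(\rho\,\M(f^2))/N$. It is an unbiased estimator of $\Tr(\rho\,O)$ for all states if $\M(f)=O$. Near the pure state $uu^\dagger$, we only require this equation to hold on the vector $u$.

\begin{prop}\label{score}
For every $\varepsilon\in(0,1]$ there is $L_\varepsilon\ge1$ with the following property. Let $1\le w\le n$, let $O$ be a Hermitian matrix acting on $w$ of the qubits with $\|O\|\le1$, and let $u\in\mathbb{C}^{2^n}$ be a unit vector. Then there is a real function $f$ such that $\M(f)u=Ou$ and
$$
\langle u,\M(f^2)u\rangle\le(1+\varepsilon)K_w,\qquad \|\M(f^2)\|\le L_\varepsilon K_w .
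$$
\end{prop}

The last bound matters because $u$ will be estimated. It controls $f$ on the cells that are very unlikely under $uu^\dagger$, with a constant that depends neither on $n$ nor on $w$.

\section{Estimation procedure and error bounds}

\subsection{Linear and rank penalized estimators}

The estimator $\Tr(\hat\rho\,\sigma_\b)$ is the mean of $N/3^w$ independent signs with expectation $\theta_\b$. This is the variance bound in \cite[Proposition 3]{ABHMM}, and it gives
\begin{equation}\label{linear}
R_d(\b)\le 3^w/N\qquad\mbox{for all } d .
\end{equation}
When the rank penalized procedure selects rank one, it returns the best rank one approximation $\hat R_1$ of $\hat\rho$. This step can make a coefficient exponentially less accurate.

\begin{fact}\label{pen}
Let $\rho$ be the pure state $|+\rangle\otimes|0\rangle^{\otimes(n-1)}$ and let $\b=(z,I,\dots,I)$. As $m\to\infty$, the law of $\sqrt N\,(\Tr(\hat R_1\sigma_\b)-\theta_\b)$ tends to a centered normal law with variance $2(3/2)^n$. For $\hat\rho$ the corresponding variance is $3$.
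\end{fact}

\subsection{Corrected estimator}

We therefore use the rank one fit only as a starting point.

\medskip
\noindent{\bf Algorithm}:\\
\underline{Inputs}: the data, a matrix $O$ as in Proposition~\ref{score}, and $\varepsilon\in(0,1/10]$.\\
\underline{Output}: an estimator $\hat\theta$ of $\Tr(\rho\,O)$.
\begin{enumerate}
\item[Step 1.] In each setting, set aside three groups of $m_0=\lfloor\varepsilon m\rfloor$ outcomes. Compute from them three independent linear estimators $\hat\rho_0,\hat\rho_1,\hat\rho_2$.
\item[Step 2.] Let $u$ be a unit eigenvector of $\hat\rho_0$ for its largest eigenvalue. Take $f$ as in Proposition~\ref{score}, and put $B=O-\M(f)$.
\item[Step 3.] Let $\bar f$ be the average of $f$ over the remaining $(m-3m_0)3^n$ observations. Return
$$
\hat\theta=\bar f+{\rm Re}\,\langle\hat\rho_1u,B\hat\rho_2u\rangle .
$$
\end{enumerate}

The last term removes the main part of the bias of $\bar f$. Quadratic corrections on split samples are classical \cite{BR}, and estimators based on the identity $\rho^2=\rho$ appear in \cite{GPS}.

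\begin{thm}\label{upper}
For every $\varepsilon\in(0,1/10]$ there is $C_\varepsilon$ such that the following holds whenever $m\ge C_\varepsilon\,n(7/4)^n$. For every Hermitian $O$ acting on $w\ge1$ qubits with $\|O\|\le1$, and every pure state $\rho$,
$$
\E_\rho\big(\hat\theta-\Tr(\rho\,O)\big)^2\le(1+9\varepsilon)\,\frac{2(3/2)^w}N .
$$
\end{thm}

The constant $C_\varepsilon$ comes from a compactness argument and is not explicit. For coefficients of large weight, an exponential gain over (\ref{linear}) is already available with few repetitions.

\begin{prop}\label{few}
If $m\ge Cn$, then $R_1(\b)\le C(7/4)^n/N$ for every $\b$.
\end{prop}

For instance, $\sigma_x\otimes\dots\otimes\sigma_x$ is measured in a single setting, and the linear estimator has worst-case risk $1/m$. On pure states the other settings bring this down to $C(7/12)^n/m$ when $m\ge Cn$, and to about $2^{1-n}/m$ in the range of Theorem~\ref{upper}.

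\section{Lower bounds}

The constant in Theorem~\ref{upper} is attained on GHZ states with unequal amplitudes.

\begin{thm}\label{lowerpure}
For all $n$, $m$ and $\b$,
$$
R_1(\b)\ge\frac{K_w}N\Big(1+42\sqrt{K_w/N}\Big)^{-1}.
$$
\end{thm}

Note that $K_w/N\le2^{1-n}/m$. The answer changes as soon as a second eigenvalue is allowed.

\begin{thm}\label{lowermixed}
There are absolute constants $c,C>0$ such that, for all $n$ and $m$:
\begin{enumerate}
\item if $1\le w\le cn$, then
$$
R_2(\b)\ge(1-Ce^{-cn})\,\frac{3^w}N ;
$$
\item for every $\b$ and every $2\le d\le2^n$,
$$
\frac{NR_d(\b)}{3^w}\ge1-\frac Cd-C\Big(\frac{3^{w-n/2}}d+\frac{3^w}N\Big)^{1/5}.
$$
\end{enumerate}
\end{thm}

The states used in the first point have a second eigenvalue of at most $C3^{-n/4}m^{-1/2}$. This is far below the threshold, of order $(n(4/3)^n/m)^{1/2}$, at which the rank selector of \cite{ABHMM} keeps an eigenvalue. The idea is that a small component of rank one with random phases produces almost the same data as its average, which has high rank. The second point shows that (\ref{linear}) is asymptotically exact for all $\b$ when $d/3^{n/2}\to\infty$ and $m\to\infty$.

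Together with (\ref{linear}), the three theorems give the following comparison.

\begin{cor}
Let $n\to\infty$ and $m\ge2^n$. Then
$$
R_1(\b)\sim\frac{2(3/2)^w}N
$$
uniformly in $1\le w\le n$, whereas
$$
R_d(\b)\sim\frac{3^w}N
$$
uniformly in $d\ge2$ and $1\le w\le cn$. The first equivalence also holds when $n$ is fixed and $m\to\infty$.
\end{cor}

\section{Conclusions}

The Frobenius bound of \cite{ABHMM} grows gradually with the rank. The minimax risk of a single coefficient behaves differently. For large $n$, $m\ge2^n$ and $w\le cn$, purity divides the variance of linear inversion by $2^{w-1}$, and this whole gain is lost at rank two. Selecting rank one by thresholding the eigenvalues is therefore not enough to justify the smaller error bars.

Three cases remain open. We do not know the exact risk for pure states when $m$ is smaller than $n(7/4)^n$. For bounded rank $d\ge2$, we do not know it for weights close to $n$. Finally, Theorem~\ref{lowermixed} uses very small eigenvalues, so it does not describe mixed states whose nonzero eigenvalues stay away from zero.

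\section{Appendix}

Besides the minimax theorem \cite{Sion}, we use three known inequalities.

{\it Matrix Bernstein inequality} \cite{Tropp}. Let $X_i$ be independent centered Hermitian $D\times D$ matrices with $\|X_i\|\le L$ and $\|\sum_i\E X_i^2\|\le v$. Then
$$
\mathbb{P}\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le2D\exp\Big(\frac{-t^2}{2v+2Lt/3}\Big).
$$

{\it Van Trees inequality} \cite{GL}. Consider a smooth family of laws with a common finite support, indexed by $t\in[-h,h]$, with Fisher information at most $\mathcal I$. Under the prior density $h^{-1}\cos^2(\pi t/2h)$, every estimator of $t$ has Bayes quadratic risk at least $(\mathcal I+\pi^2/h^2)^{-1}$.

{\it Bonami's inequality} \cite[Chapter 9]{OD}. A real polynomial $U$ of degree two in independent uniform signs satisfies $(\E|U|^p)^{1/p}\le(p-1)(\E U^2)^{1/2}$ for $p\ge2$. If $\E U=0$ and $\E U^2\le1/(4e^2)$, expanding the exponential and using $p^p\le e^pp!$ gives
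\begin{equation}\label{bonami}
\E e^U\le1+2e^2\,\E U^2 .
\end{equation}

In the recursions we single out the first qubit and write the space as $\mathbb{C}^2\otimes V$. For a vector $\chi$ and a matrix $A$, put
\begin{align*}
\chi_{a,r}&=(e_{a,r}^\dagger\otimes I)\chi,\\
A_{a,r}&=(e_{a,r}^\dagger\otimes I)A(e_{a,r}\otimes I).
\end{align*}
If $\Delta\in T_\chi$, then $\Delta_{a,r}\in T_{\chi_{a,r}}$. By definition,
\begin{equation}\label{chain}
J(\Delta;\omega)=\frac13\sum_{a,r}J(\Delta_{a,r};\omega_{a,r}).
\end{equation}
The swap $S$ of two qubits satisfies $\sum_a\sigma_a\otimes\sigma_a=2S-I$.

\medskip
{\bf Proof of Fact~\ref{moments}.}
For one qubit, $Y_o^2=3P_o+I$, so $\frac13\sum_oP_o\otimes Y_o^2=2I+S$. The $n$-th tensor power of this matrix has norm $3^n$, which proves the first bound.

The second sum equals $\Tr[(\rho\otimes uu^\dagger\otimes vv^\dagger)W^{\otimes n}]$, where $W$ acts on three qubits and is given by
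\begin{align*}
W&=\frac13\sum_o(P_o\otimes Y_o\otimes Y_o)S_{23}\\
&=\Big(\frac{S_{12}+S_{13}+3S_{23}}2-I\Big)S_{23}.
\end{align*}
On three qubits, $S_{12}+S_{13}+S_{23}=3\Pi$, where $\Pi$ projects on the symmetric subspace. Hence $W=\frac32\Pi+I-S_{23}$. Since $\Pi\le(I+S_{23})/2$, we get $0\le W\le(7I-S_{23})/4$. So the sum is at most the expectation of $((7I-S)/4)^{\otimes n}$ in the vector $u\otimes v$. This expectation is unchanged if we conjugate $v$ and replace $S$ by its partial transpose, whose eigenvalues are $0$ and $2$. It is therefore at most $(7/4)^n$.
\hfill$\Box$

\medskip
{\bf Proof of Proposition~\ref{floor}.}
We prove by induction on $n$ that
$$
J(\Delta;\chi\chi^\dagger)\ge(2/3)^n\|\Delta\|_F^2/|\chi|^2
$$
for all $\chi\ne0$ and $\Delta\in T_\chi$. For $n=0$ this is an equality.

Let $n\ge1$ and $|\chi|=1$. Write $\Delta=\chi\phi^\dagger+\phi\chi^\dagger+t\chi\chi^\dagger$ with $\phi\perp\chi$. The last term adds $t^2$ to both $J$ and $\|\Delta\|_F^2$, so we may take $t=0$. Then $\|\Delta\|_F^2=2|\phi|^2$. By (\ref{chain}), it is enough to show that
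\begin{equation}\label{step}
\sum_{a,r:\ \chi_{a,r}\ne0}\frac{\|\Delta_{a,r}\|_F^2}{|\chi_{a,r}|^2}\ge4|\phi|^2 .
\end{equation}
With $\sigma_a$ acting on the first qubit, put $v_a=\langle\chi,\sigma_a\chi\rangle$ and $\zeta_a=\langle\chi,\sigma_a\phi\rangle=\xi_a+i\eta_a$. Then $|\chi_{a,r}|^2=(1+rv_a)/2$ and $\langle\chi_{a,r},\phi_{a,r}\rangle=r\zeta_a/2$, so
$$
\|\Delta_{a,r}\|_F^2=2|\chi_{a,r}|^2|\phi_{a,r}|^2+\tfrac12{\rm Re}(\zeta_a^2) .
$$

Suppose first that some $\chi_{a,r}$ vanishes, say $\chi_{z,-1}$. Then $\zeta_z=0$, $v_x=v_y=0$ and $\zeta_x^2+\zeta_y^2=0$. The sum in (\ref{step}) equals $6|\phi|^2-2|\phi_{z,-1}|^2$, which is at least $4|\phi|^2$.

Otherwise, the sum equals $4|\phi|^2+2G$, where
$$
G=|\phi|^2+\sum_a\frac{\xi_a^2-\eta_a^2}{1-v_a^2}.
$$
Define $\beta,\alpha\in\mathbb{R}^3$ by $\beta_a=\eta_a/(1-v_a^2)$ and $\alpha=\frac12\,\beta\times v$, and let
$$
g=\sum_a(\alpha_a+i\beta_a)(\sigma_a-v_aI)\chi .
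$$
The multiplication rule of the Pauli matrices and $v\cdot\alpha=0$ give
\begin{align*}
|g|^2&=|\alpha|^2+|\beta|^2-(v\cdot\beta)^2-2\alpha\cdot(\beta\times v)\\
&=|\beta|^2-(v\cdot\beta)^2-3|\alpha|^2 .
\end{align*}
We also have
\begin{align*}
|\phi|^2&\ge2{\rm Re}\langle g,\phi\rangle-|g|^2\\
&=2\alpha\cdot\xi+2\beta\cdot\eta-|g|^2,\\
\sum_a\frac{\xi_a^2}{1-v_a^2}&\ge|\xi|^2\ge-2\alpha\cdot\xi-|\alpha|^2,\\
\sum_a\frac{\eta_a^2}{1-v_a^2}&=\beta\cdot\eta=|\beta|^2-\sum_av_a^2\beta_a^2 .
\end{align*}
Combining these relations,
\begin{align*}
G&\ge\frac12|\beta\times v|^2+(v\cdot\beta)^2-\sum_av_a^2\beta_a^2\\
&=\frac12\sum_{a<a'}(\beta_av_{a'}+\beta_{a'}v_a)^2\ge0 .
\end{align*}
This proves (\ref{step}).

In the stated example, only the $2^{n-1}$ settings in $\{x,y\}^n$ with an even number of $y$ contribute to $J$. Each contributes $4\cdot3^{-n}$, and $\|\Delta\|_F^2=2$.
\hfill$\Box$

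\medskip
For Proposition~\ref{score} we need a version of this inequality which survives a perturbation of the denominators, uniformly in the number of qubits. For a matrix $A$ on $\mathbb{C}^2\otimes V$, put
$$
\mathcal N(A)^2=\sum_a\Big(\sum_r\|A_{a,r}\|_F\Big)^2 .
$$

\begin{lem}\label{robust}
Let $\chi\in\mathbb{C}^2\otimes V$ and $\Delta\in T_\chi$, and let $\delta$ be the partial trace of $\Delta$ over $V$. Then
$$
\mathcal N(\Delta)\ge\sqrt2\,\|\Delta\|_F-3\sqrt{\|\Delta\|_F\|\delta\|_1}.
$$
\end{lem}

{\bf Proof.}
First let $u,u'\in\mathbb{C}^2$ be unit vectors with Bloch vectors $v,v'$, and let $u_\perp,u'_\perp$ be unit vectors orthogonal to them. Then
$$
2\mathcal N(uu'^\dagger)^2=3+v\cdot v'+\sum_a\sqrt{(1-v_a^2)(1-v_a'^2)} .
$$
Since $\sqrt{1-v_a^2}=|\langle u_\perp,\sigma_au\rangle|$, the last sum is at least
$$
|\langle u_\perp\otimes u'_\perp,(2S-I)\,u\otimes u'\rangle|=1-v\cdot v' .
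$$
Thus $\mathcal N(A)^2\ge2\|A\|_F^2$ for every $2\times2$ matrix $A$ of rank at most one.

Next let $\Delta'=\psi'\psi'^\dagger-\phi'\phi'^\dagger$ on $\mathbb{C}^2\otimes V'$, where $\psi'$ and $\phi'$ have the same reduced matrix on the qubit. Then $\phi'=(I\otimes U)\psi'$ for a unitary $U$. Take an orthonormal basis $(f_j)$ with $Uf_j=\mu_jf_j$, and write $\psi'=\sum_ju_j\otimes f_j$. We get
$$
\Delta'=\sum_{j,k}A^{jk}\otimes f_jf_k^\dagger,\qquad A^{jk}=(1-\mu_j\bar\mu_k)u_ju_k^\dagger .
$$
Every block has rank at most one. By the triangle inequality in $\ell_2$,
\begin{equation}\label{balanced}
\mathcal N(\Delta')^2\ge\sum_{j,k}\mathcal N(A^{jk})^2\ge2\|\Delta'\|_F^2 .
\end{equation}

Finally, $\Delta$ has at most one positive and one negative eigenvalue, so $\Delta=\psi\psi^\dagger-\phi\phi^\dagger$ with $\psi\perp\phi$. Let $\delta=\delta_+-\delta_-$ be the decomposition into positive and negative parts. Choose purifications $g\in\mathbb{C}^2\otimes V_1$ of $\delta_-$ and $h\in\mathbb{C}^2\otimes V_2$ of $\delta_+$. Put $V'=V\oplus V_1\oplus V_2$, $\psi'=\psi+g$ and $\phi'=\phi+h$.

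These two vectors have the same reduced matrix, so (\ref{balanced}) applies. Moreover $\|\Delta'\|_F\ge\|\Delta\|_F$, and
$$
2|\psi'|^2=\|\Delta\|_1+\|\delta\|_1\le2\|\Delta\|_1\le3\|\Delta\|_F .
$$
As $\langle\psi'_{a,r},\phi'_{a,r}\rangle=\langle\psi_{a,r},\phi_{a,r}\rangle$ and $|\psi'_{a,r}|=|\phi'_{a,r}|$,
\begin{align*}
&\|\Delta'_{a,r}\|_F^2-\|\Delta_{a,r}\|_F^2\\
&\quad=|\psi'_{a,r}|^4-|\psi_{a,r}|^4+|\phi'_{a,r}|^4-|\phi_{a,r}|^4\\
&\quad\le2|\psi'_{a,r}|^2\big(|g_{a,r}|^2+|h_{a,r}|^2\big).
\end{align*}
By the Cauchy--Schwarz inequality, for each $a$,
$$
\sum_r\|\Delta'_{a,r}\|_F\le\sum_r\|\Delta_{a,r}\|_F+\sqrt{3\|\Delta\|_F\|\delta\|_1}.
$$
Take the Euclidean norm over the three values of $a$ and use (\ref{balanced}).
\hfill$\Box$

\begin{lem}\label{regular}
For every $\eta\in(0,1)$ there is $\gamma\in(0,1]$ such that, for all $k\ge0$, $\chi\in\mathbb{C}^{2^k}$, $\Delta\in T_\chi$ and all positive definite $\tau\ge\chi\chi^\dagger$,
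$$
J(\Delta;\chi\chi^\dagger+\gamma\tau)\ge(1-\eta)\Big(\frac23\Big)^k\frac{\|\Delta\|_F^2}{\Tr\,\tau}.
$$
\end{lem}

{\bf Proof.}
Choose $k_0$ with $6\sum_{k\ge k_0}(2/3)^{k/4}\le\eta/2$. Put $q_k=(1-\eta/2)(2/3)^k$ for $k\le k_0$, and
$$
q_{k+1}=\tfrac23\,q_k\big(1-6(2/3)^{k/4}\big)\qquad(k\ge k_0).
$$
Then $(1-\eta)(2/3)^k\le q_k\le(2/3)^k$. We prove the inequality with the constant $q_k$. By scaling we may assume $\Tr\,\tau=\|\Delta\|_F=1$, so that $0<|\chi|\le1$. Write $\omega=\chi\chi^\dagger+\gamma\tau$.

Let $k\le k_0$. With $u=\chi/|\chi|$ we have $\omega\le uu^\dagger+\gamma I$. The function $J(\Delta;uu^\dagger+\gamma I)$ is continuous on the compact set of pairs $(u,\Delta)$ with $|u|=\|\Delta\|_F=1$ and $\Delta\in T_u$. As $\gamma\downarrow0$ it increases to $J(\Delta;uu^\dagger)$, which exceeds $q_k$ by Proposition~\ref{floor}. So the open sets on which it exceeds $q_k$ increase and cover the compact set. Hence a single $\gamma\in(0,1]$ works for all pairs and all $k\le k_0$.

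Keep this $\gamma$. Assume the claim for some $k\ge k_0$, and consider $k+1$ qubits. The blocks $\tau_{a,r}$ are positive definite and satisfy $\tau_{a,r}\ge\chi_{a,r}\chi_{a,r}^\dagger$ and $\sum_r\Tr\,\tau_{a,r}=1$. By (\ref{chain}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{first}
J(\Delta;\omega)\ge\frac{q_k}3\sum_{a,r}\frac{\|\Delta_{a,r}\|_F^2}{\Tr\,\tau_{a,r}}\ge\frac{q_k}3\,\mathcal N(\Delta)^2 .
\end{equation}
Since $\Tr\,\omega\le2$, the Cauchy--Schwarz inequality in each setting also gives
\begin{equation}\label{second}
J(\Delta;\omega)\ge\frac16\sum_a\Big(\sum_r|\Tr\,\Delta_{a,r}|\Big)^2\ge\frac16\|\delta\|_1^2 .
\end{equation}
For the last step, write $\delta=(\alpha I+\sum_a\beta_a\sigma_a)/2$. The inner sum is then $\max(|\alpha|,|\beta_a|)$, while $\|\delta\|_1=\max(|\alpha|,|\beta|)$.

If $\|\delta\|_1^2\ge4q_k$, then (\ref{second}) gives $J\ge\frac23q_k$. Otherwise, (\ref{first}) and Lemma~\ref{robust} give $J\ge\frac23q_k(1-3q_k^{1/4})^2$. In both cases $J\ge q_{k+1}$.
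\hfill$\Box$

\medskip
{\bf Proof of Proposition~\ref{score}.}
Suppose first that $n=w$. Take $\eta=\varepsilon/3$ and the corresponding $\gamma$, and put $K'=(1+\varepsilon)K_w$. For a state $\rho'$, define
$$
\tau=uu^\dagger+\frac\eta2(\rho'+2^{-w}I),\qquad\omega_{\rho'}=uu^\dagger+\gamma\tau .
$$
Every $\Delta\in T_u$ has rank at most two. Since $(1+\eta)/(1-\eta)\le1+\varepsilon$, Lemma~\ref{regular} gives
$$
(\Tr\,O\Delta)^2\le2\|\Delta\|_F^2\le K'J(\Delta;\omega_{\rho'}).
$$
Let $\Delta_0\in T_u$ represent the linear form $\Tr(O\Delta)$ in the scalar product associated with $J(\cdot\,;\omega_{\rho'})$, and put $f(o)=\Delta_0(o)/\omega_{\rho'}(o)$. Then $\Tr(\M(f)\Delta)=\Tr(O\Delta)$ for all $\Delta\in T_u$, which means that $\M(f)u=Ou$. Moreover,
\begin{equation}\label{dual}
\Tr\big(\omega_{\rho'}\M(f^2)\big)=J(\Delta_0;\omega_{\rho'})\le K' .
\end{equation}

As $\omega_{\rho'}\ge\gamma\eta2^{-w-1}I$, all these functions lie in one compact convex set of solutions of $\M(f)u=Ou$. The left side of (\ref{dual}) is continuous, convex in $f$ and affine in $\rho'$. By the minimax theorem, a single solution $f$ satisfies $\Tr(\omega_{\rho'}\M(f^2))\le K'$ for all $\rho'$. Since $\omega_{\rho'}\ge uu^\dagger+\gamma\eta\rho'/2$, both bounds follow, with $L_\varepsilon=4/(\gamma\eta)$.

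Now let $n>w$, with $O$ acting on the first $w$ qubits. For each cell $o'$ of the other qubits, put $u_{o'}=(I\otimes e_{o'}^\dagger)u$. Let $f_{o'}$ be the function just constructed for $u_{o'}/|u_{o'}|$, or for any unit vector if $u_{o'}=0$. Define $f(o,o')=f_{o'}(o)$. For $p=1,2$,
$$
\M(f^p)=3^{w-n}\sum_{o'}\M(f_{o'}^p)\otimes P_{o'} .
$$
The three properties follow from $(I\otimes P_{o'})u=u_{o'}\otimes e_{o'}$ and $3^{w-n}\sum_{o'}P_{o'}=I$.
\hfill$\Box$

\medskip
{\bf Proof of Fact~\ref{pen}.}
The best rank one approximation is differentiable at $\rho$, with derivative $A\mapsto\rho A+A\rho-\rho A\rho$. Here $\rho\sigma_\b\rho=0$ and
$$
\rho\sigma_\b+\sigma_\b\rho=\sigma_z\otimes(|0\rangle\langle0|)^{\otimes(n-1)}.
$$
By the delta method, the limit law is that of the normalized sum, over the data, of
$$
3r_1\mathbf{I}(a_1=z)\prod_{j\ge2}\frac{1+3r_j\mathbf{I}(a_j=z)}2 .
$$
This variable is centered in every setting. Its second moment, averaged over the settings, is $3(3/2)^{n-1}$.
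\hfill$\Box$

\medskip
{\bf Proof of Theorem~\ref{upper}.}
Write $\rho=\psi\psi^\dagger$, $\theta=\Tr(\rho\,O)$, $N_0=m_03^n$ and $s=1-|\langle\psi,u\rangle|^2$.

We first bound $s$. Let $Z=\hat\rho_0-\rho$. Since $\|Y_o\|=2^n$, Fact~\ref{moments} and the matrix Bernstein inequality give $\mathbb{P}(\|Z\|\ge t)\le2^{n+1}e^{-m_0t^2/4}$ for $t\le1$. The largest eigenvalue $\mu$ of $\hat\rho_0$ is at least $1-\|Z\|$, and $\mu(I-\rho)u=(I-\rho)Zu$. Hence $\sqrt s\le2\|Z\|$ if $\|Z\|\le1/2$, and this is trivially true otherwise. As $s\le1$, we obtain for all $t>0$
\begin{equation}\label{pilot}
\mathbb{P}(s\ge t)\le2^{n+1}e^{-m_0t/16}.
\end{equation}
In particular, $\E s\le Cn/m_0$ and $\E s^4\le C(n/m_0)^4$.

From now on we condition on $u$. The vectors $\xi_i=(\hat\rho_i-\rho)u$, $i=1,2$, are independent and centered. By Fact~\ref{moments}, their covariance $\Sigma=\E\xi_i\xi_i^\dagger$ satisfies
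$$
\|\Sigma\|\le(7/4)^n/N_0,\qquad\Tr\,\Sigma\le1/m_0 .
$$
For a Hermitian $A$, the variable $\langle\hat\rho_1u,A\hat\rho_2u\rangle$ has mean $(1-s)\Tr(\rho A)$. Its centered part is the sum of the three uncorrelated terms $\langle\xi_1,A\rho u\rangle$, $\langle A\rho u,\xi_2\rangle$ and $\langle\xi_1,A\xi_2\rangle$. Therefore
\begin{equation}\label{quad}
{\rm Var}\,{\rm Re}\langle\hat\rho_1u,A\hat\rho_2u\rangle\le\frac{(7/4)^n}{N_0}\Big(2|A\psi|^2+\frac{\|A\|^2}{m_0}\Big).
\end{equation}

Write $L=L_\varepsilon$. By Jensen's inequality $\|\M(f)\|^2\le\|\M(f^2)\|$, so $\|B\|^2\le4LK_w$. Since $Bu=0$, we have $|B\psi|^2\le\|B\|^2s$ and $|\Tr(\rho B)|\le\|B\|s$. The mean of $\bar f$ is $\theta-\Tr(\rho B)$. The bias of $\hat\theta$ is thus $-s\Tr(\rho B)$, and its square is at most $4LK_ws^4$.

Splitting $\psi$ along $u$ and its orthogonal complement,
\begin{align*}
\langle\psi,\M(f^2)\psi\rangle&\le K_w\big(\sqrt{1+\varepsilon}+\sqrt{Ls}\big)^2\\
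&\le K_w\big((1+\varepsilon)^2+2Ls/\varepsilon\big).
\end{align*}
The average $\bar f$ uses at least $(1-3\varepsilon)N$ observations and is independent of $\hat\rho_1,\hat\rho_2$. So the conditional risk, divided by $K_w$, is at most
$$
\frac{(1+\varepsilon)^2+2Ls/\varepsilon}{(1-3\varepsilon)N}+4Ls^4+\frac{4L(7/4)^n}{N_0}\Big(2s+\frac1{m_0}\Big).
$$
If $C_\varepsilon$ is large, then $m_0\ge\varepsilon m/2$. Taking the expectation,
$$
\frac{N\,\E(\hat\theta-\theta)^2}{K_w}\le1+8\varepsilon+C'_\varepsilon\Big(\frac{n(7/4)^n}m+\frac{n^43^n}{m^3}\Big),
$$
where $C'_\varepsilon$ depends only on $\varepsilon$. Since $n3^n\le(7/4)^{3n}$, the last term is at most $\varepsilon$ for $C_\varepsilon$ large enough.
\hfill$\Box$

\medskip
{\bf Proof of Proposition~\ref{few}.}
Keep the previous notation, with $m_0=\lfloor m/3\rfloor$. Put $\kappa=1-s$ and
$$
X={\rm Re}\langle\hat\rho_1u,\sigma_\b\hat\rho_2u\rangle,\qquad\hat\kappa=\max\big(\langle u,\hat\rho_1u\rangle,\tfrac12\big).
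$$
The estimator is the projection of $X/\hat\kappa$ on $[-1,1]$. If $s\le1/2$, its error is at most $2|X-\kappa\theta_\b|+2|\langle u,\xi_1\rangle|$. By (\ref{quad}) and the bound on $\|\Sigma\|$, its conditional risk is then at most $C(7/4)^n/N$. By (\ref{pilot}), the event $s>1/2$ contributes at most $2^{n+3}e^{-m_0/32}$, which is below $1/N$ when $m\ge Cn$.
\hfill$\Box$

\medskip
{\bf Proof of Theorem~\ref{lowerpure}.}
Single-qubit Clifford unitaries permute the settings and relabel the outcomes. So $R_d(\b)$ depends on $\b$ only through $w$, and we may take $\sigma_\b=\sigma_y\otimes\sigma_x^{\otimes(w-1)}\otimes I$. Put the first $w$ qubits in the state
$$
\cos\frac\pi8\,|0\dots0\rangle+e^{it}\sin\frac\pi8\,|1\dots1\rangle,\qquad|t|\le\frac\pi4,
$$
and the others in a fixed pure state. We use $\theta=\theta_\b=\sin t/\sqrt2\in[-\frac12,\frac12]$ as the parameter.

A setting with a $z$ among the first $w$ qubits gives a law that does not depend on $\theta$. In the other settings the first $w$ outcomes have probabilities $2^{-w}(1\pm\mu\,r_1\cdots r_w)$. Here $\mu=\theta$ if the number of $y$ is odd, and $\mu=\sqrt{1/2-\theta^2}$ if it is even. Each of the two cases accounts for $N/K_w$ observations. The Fisher information is therefore
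$$
\frac N{K_w}\Big(\frac1{1-\theta^2}+\frac{\theta^2}{1/4-\theta^4}\Big)\le\frac N{K_w}(1+7\theta^2).
$$
Apply the van Trees inequality with $h^2=\frac14\sqrt{K_w/N}\le\frac14$, and note that $7/4+4\pi^2<42$.
\hfill$\Box$

\medskip
The next lemma replaces a perturbation of high rank by a random perturbation of rank $k$. Its proof uses the classical second moment method for mixtures \cite{IS}. For a state $\rho_0$ with $\rho_0(o)>0$ for all $o$, put
$$
\Lambda(\Gamma;\rho_0)=9^{-n}\sum_{o,o'}\frac{|\langle e_o,\Gamma e_{o'}\rangle|^4}{\rho_0(o)\rho_0(o')}.
$$
Both $J$ and $\Lambda$ are multiplicative under tensor products, and $\Lambda^{1/4}$ is a norm in $\Gamma$.

\begin{lem}\label{hide}
Let $\rho_0$ be such a state, of rank $d_0$. Let $H$ and $\Gamma$ be Hermitian matrices which commute with each other and with $\sigma_\b$, and satisfy
$$
-\Gamma\le H\le\Gamma,\qquad\Tr\,H=0,\qquad\Tr(\sigma_\b H)=1 .
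$$
Let $k\ge1$ be an integer, let $T\ge1$, and assume that $\lambda:=\sqrt{T3^w/N}\,\Tr\,\Gamma\le1/2$. Then
\begin{align*}
\frac{NR_{d_0+k}(\b)}{3^w}\ge{}&\frac{1-\lambda}{3^wJ(H;\rho_0)+\pi^2/T}\\
&-CT^{3/2}\Big(\frac{3^w\sqrt{\Lambda(\Gamma;\rho_0)}}k\Big)^{1/2}.
\end{align*}
\end{lem}

{\bf Proof.}
Put $h=\sqrt{T3^w/N}$. For $|t|\le h$, let
$$
\Gamma_t=h\Gamma+tH,\qquad\bar\rho_t=(1-\lambda)\rho_0+\Gamma_t .
$$
Then $0\le\Gamma_t\le2h\Gamma$, and $\bar\rho_t$ is a state. The Fisher information of this family is at most $NJ(H;\rho_0)/(1-\lambda)$.

Let $(f_l)$ be a common orthonormal eigenbasis of $H$, $\Gamma$ and $\sigma_\b$, and let $\gamma_l$ be the eigenvalues of $\Gamma_t$. Take independent variables $\epsilon_{jl}$, uniform on the four points $(\pm1\pm i)/\sqrt2$, and define
$$
g_j=\sum_l\sqrt{\gamma_l}\,\epsilon_{jl}f_l,\qquad\rho=(1-\lambda)\rho_0+\frac1k\sum_{j=1}^kg_jg_j^\dagger .
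$$
The matrix $\Xi=\rho-\bar\rho_t$ has zero diagonal in the basis $(f_l)$. Hence $\rho$ is a state of rank at most $d_0+k$, and $\Tr(\rho\sigma_\b)$ equals $t$ plus a known constant.

Fix $t$. Let $\ell_\Xi$ be the likelihood ratio of the data under $\rho$ with respect to $\bar\rho_t$, and let $\Xi'$ be an independent copy of $\Xi$. Then
$$
\E_{\bar\rho_t}(\ell_\Xi\ell_{\Xi'})=\prod_\a\Big(1+\sum_\r\frac{\Xi(o)\Xi'(o)}{\bar\rho_t(o)}\Big)^m\le e^U,
$$
since every factor is nonnegative. Here $U=NQ(\Xi,\Xi')$ and $Q(A,A')=3^{-n}\sum_oA(o)A'(o)/\bar\rho_t(o)$. The products $\epsilon_{jl}\bar\epsilon_{jl'}$ with $l\ne l'$ are orthonormal, so
$$
\E U^2=\frac{N^2}{k^2}\sum_{l\ne l',\,p\ne p'}\gamma_l\gamma_{l'}\gamma_p\gamma_{p'}\,\big|Q(f_lf_{l'}^\dagger,f_pf_{p'}^\dagger)\big|^2 .
$$
Add the missing terms and replace the $\gamma_l$ by the eigenvalues of $2h\Gamma$. Expanding the square shows that the sum then becomes $\Lambda(2h\Gamma;\bar\rho_t)$. As $\bar\rho_t\ge\rho_0/2$, we get
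$$
\sqrt{\E U^2}\le\beta:=8T3^w\sqrt{\Lambda(\Gamma;\rho_0)}/k .
$$

We claim that the law of the data, averaged over $\Xi$, is within $C\sqrt\beta$ of their law under $\bar\rho_t$ in total variation. We may assume $\beta\le1/(4e^2)$. Let $\mathcal G$ be the set of values of $\Xi'$ for which $\E(U^2|\Xi')\le\beta$. By Markov's inequality it has probability at least $1-\beta$. Given $\Xi'$, the variable $U$ is a centered polynomial of degree two in the signs of the real and imaginary parts of the $\epsilon_{jl}$. Put $\tilde\ell=\E_\Xi(\ell_\Xi\mathbf{I}(\Xi\in\mathcal G))$. By (\ref{bonami}),
$$
\E_{\bar\rho_t}\tilde\ell^2\le\E\big(e^U\mathbf{I}(\Xi'\in\mathcal G)\big)\le1+2e^2\beta .
$$
Since $\E_{\bar\rho_t}\tilde\ell\ge1-\beta$, this gives $\E_{\bar\rho_t}(\tilde\ell-1)^2\le C\beta$. The discarded part of the mixture has mass at most $\beta$, and the claim follows.

An estimator of $t$ may be assumed to lie in $[-h,h]$, so its loss is at most $4h^2$. Replacing the mixture by $\bar\rho_t$ thus changes its Bayes risk by at most $Ch^2\sqrt\beta$. The van Trees inequality for the family $\bar\rho_t$ completes the proof.
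\hfill$\Box$

\medskip
{\bf Proof of Theorem~\ref{lowermixed}.}
{\it First point.} We may assume that $n$ is large and that $\sigma_\b=\sigma_z^{\otimes w}\otimes I$. Put $n'=n-w$. Let $P$ be the pure state of one qubit with Bloch vector $(1,1,0)/\sqrt2$, and let $D=I-2P$ and $\rho_0=P^{\otimes n}$. All six probabilities $P(o)$ exceed $1/7$. Direct computation gives
$$
J(\sigma_z/2;P)=\tfrac13,\quad J(P;P)=1,\quad J(D;P)=\tfrac83 ,
$$
and $P$ and $D$ are orthogonal for the quadratic form $J(\cdot\,;P)$. For one qubit $\sum_{o,o'}|\langle e_o,e_{o'}\rangle|^4=12$, so $\Lambda(I/2;P)\le5$.

Write $P=uu^\dagger$ and $\zeta(o)=\langle e_o,u_\perp\rangle/\langle e_o,u\rangle$. If $o,o'$ are independent with law $P(o)/3$, then $\E\zeta(o)=0$ and
\begin{align*}
\Lambda(P+tD;P)&=\E\big|1-t+t\zeta(o)\overline{\zeta(o')}\big|^4\\
&=1-4t+O(t^2).
\end{align*}
Fix an absolute constant $s\in(0,10^{-5}]$ such that this is at most $e^{-3t}$ for $0\le t\le2s$. We assume $w\le sn/8$.

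The direction $(\sigma_z/2)^{\otimes w}\otimes P^{\otimes n'}$ has information exactly $3^{-w}$, but its rank is too small to hide a random vector. We approximate $P^{\otimes n'}$ by a signed combination of mixed states, by matching moments as in \cite{LNS}. Let $p=\lceil4000s^2n\rceil$ and, for $0\le j\le p$,
$$
s_j=s\Big(1+\frac jp\Big),\qquad\alpha_j=\prod_{0\le l\le p,\ l\ne j}\frac{p+l}{l-j}.
$$
The $\alpha_j$ are the coefficients of Lagrange extrapolation from the points $s_j$ to $0$. Hence the numbers $\mu_l=\sum_j\alpha_js_j^l$ satisfy $\mu_0=1$ and $\mu_1=\dots=\mu_p=0$. Also $|\alpha_j|\le\binom{2p}p\binom pj$, so $\sum_j|\alpha_j|\le8^p$. Define
\begin{align*}
H&=(\sigma_z/2)^{\otimes w}\otimes\sum_j\alpha_j(P+s_jD)^{\otimes n'},\\
\Gamma&=(I/2)^{\otimes w}\otimes\sum_j|\alpha_j|(P+s_jD)^{\otimes n'} .
\end{align*}
They satisfy the conditions on $H$ and $\Gamma$ in Lemma~\ref{hide}.

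Expanding the tensor powers and using $|\mu_l|\le8^p(2s)^l$,
\begin{align*}
3^wJ(H;\rho_0)&=\sum_l\binom{n'}l\Big(\frac83\Big)^l\mu_l^2\\
&\le1+\sum_{l>p}\Big(\frac{2048\,e\,s^2n}{3p}\Big)^l\le1+2^{-p}.
\end{align*}
Our choices give $64^p\le64e^{sn/4}$, $7^w\le e^{sn/4}$ and $n'\ge2n/3$. By the triangle inequality for $\Lambda^{1/4}$,
$$
3^w\sqrt{\Lambda(\Gamma;\rho_0)}\le7^w\,64^p\,e^{-3sn'/2}\le64\,e^{-sn/2}.
$$
Take $T=e^{sn/12}$. Since $\Tr\,\Gamma\le8^p$,
$$
\lambda\le8e^{sn/6}3^{-n/3}m^{-1/2}\le8\cdot3^{-n/4}m^{-1/2}.
$$
Apply Lemma~\ref{hide} with $d_0=k=1$. Every error term is exponentially small in $n$, which proves the first point. The states used have a second eigenvalue of at most $\lambda$.

{\it Second point.} Put $\Theta=3^{w-n/2}/d+3^w/N$. For $C$ large, the statement is trivial unless $d\ge6$ and $\Theta\le1/8$. Take $d_0=k=\lfloor d/2\rfloor$, $H=2^{-n}\sigma_\b$ and $\Gamma=2^{-n}I$.

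Draw $\rho_0=GG^\dagger/\Tr(GG^\dagger)$, where $G$ is a $2^n\times k$ standard complex Gaussian matrix. Each $\rho_0(o)$ has the Beta law with parameters $k$ and $(2^n-1)k$. As $k\ge3$,
$$
\E\,\rho_0(o)^{-1}\le\frac{2^nk}{k-1},\qquad\E\,\rho_0(o)^{-2}\le5\cdot4^n .
$$
The variable $3^wJ(H;\rho_0)$ is the average of $4^{-n}\sum_\r\rho_0(o)^{-1}$ over the $3^{n-w}$ settings that measure $\sigma_\b$. It is at least $1$, and its mean is at most $1+1/(k-1)$. By the Cauchy--Schwarz inequality,
$$
\E\,\Lambda(\Gamma;\rho_0)\le9^{-n}\,16^{-n}\,12^n\cdot5\cdot4^n=5\cdot3^{-n}.
$$
By Markov's inequality, some $\rho_0$ satisfies both $3^wJ(H;\rho_0)\le1+3/(k-1)$ and $\Lambda(\Gamma;\rho_0)\le15\cdot3^{-n}$.

Apply Lemma~\ref{hide} with $T=\Theta^{-1/5}$. Then $\lambda\le\Theta^{2/5}\le1/2$, and the last term in the lemma is at most $CT^{3/2}\Theta^{1/2}=C\Theta^{1/5}$.
\hfill$\Box$

\end{document}
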